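# Forbidding Preemption on Identical Machines at Most Doubles Every Completion Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study jobs with release dates and precedence constraints on $m$ identical parallel machines. We prove that every preemptive schedule can be replaced by a nonpreemptive one in which no completion time more than doubles. The factor 2 is best possible on one machine and in the limit of many machines. The previous job-by-job bounds were $3-\frac1m$ for independent jobs and 4 with precedence constraints. It follows that, when precedence constraints are allowed, the supremum over all $m$ of the ratio between the nonpreemptive and preemptive optima is exactly 2, for the average completion time and for every $\ell_q$ norm of the completion times. The same algorithm rounds the completion-time linear program within a factor of $4-\ln 2<3.31$ for every job, and a strengthening of that program within the optimal factor of 3.

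## 1 Introduction

A common way to build a nonpreemptive schedule is to solve a relaxation and then convert its solution. The strongest guarantee for such a conversion is a *job-by-job* one, which bounds each completion time by a fixed multiple of its relaxed value. It yields one schedule that is good for the average completion time, the makespan, and every weighted norm at once. In this paper we determine the best job-by-job constant for the preemptive relaxation on identical machines.

We are given jobs $\mathcal J=\{1,\dots,n\}$ and $m$ identical machines. Job $j$ has a processing time $p_j>0$ and a release date $r_j\ge0$. There is also an acyclic set of *arcs*. An arc $(j,k)$ has a delay $\ell_{jk}\ge0$ and forbids $k$ to start until $\ell_{jk}$ time units after $j$ completes. Ordinary precedence constraints have zero delays, and the jobs are *independent* if there are no arcs. A preemptive schedule may interrupt a job and resume it on any machine, but never runs it on two machines at once. We write $C_j^P$ for the completion time of $j$ in a schedule $P$, and $x^+$ for $\max\{x,0\}$.

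For independent jobs, Phillips, Stein and Wein [13] listed the jobs in order of their preemptive completion times. They obtained job-by-job factors of 2 for $m=1$ and $3-\frac1m$ in general. Hall, Schulz, Shmoys and Wein [7] obtained $4-\frac1m$ from a linear program in completion-time variables. Phillips, Schulz, Shmoys, Stein and Wein [11] lowered these two bounds to $\frac73$ and $3.75$, but only for the sum of the completion times, and asked for further cumulative arguments of this kind.

Later bounds of 2 and below [2, 4, 16, 17] also concern sums or expectations. They allow an individual job to be delayed by a larger factor. With precedence constraints, the best job-by-job factor we know of is the factor 4 of Munier, Queyranne and Schulz (see [15]). It applies both to preemptive schedules and to a completion-time linear program.

The list algorithm of [11, 13] cannot itself do much better job by job. Take $m+1$ unit jobs released at time 0 and $m$ jobs of length $\varepsilon$ released at time $1-2\varepsilon$. A preemptive schedule completes the short jobs first and all jobs by time $1+\frac1m+\varepsilon$. The list algorithm puts a short job on every machine, no unit job fits in front of them, and the last unit job completes at time $3-\varepsilon$.

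We avoid this loss by scheduling backwards in time. Unless stated otherwise, the following results allow release dates, arcs and delays.

- For every preemptive schedule $P$ there is a nonpreemptive schedule $N$ with $C_j^P\le C_j^N\le 2C_j^P$ for all $j$. The algorithm needs only the numbers $C_j^P$, or upper bounds on them, in which case it doubles those bounds.
- The factor 2 cannot be lowered for $m=1$, nor below $2-\frac2{m+1}$ for any $m$, even for independent jobs. With precedence constraints, the second lower bound also holds for the average completion time.
- Without release dates and delays, and for $m\ge2$, the factor is at most $2-\frac1m$. So Graham's makespan bound [6] can be met by all jobs simultaneously.
- Every solution of the linear program of [7, 11] can be rounded within a factor of $4-\ln2$ job by job. No factor below 3 is possible. We attain 3 for $m\le2$, and for all $m$ with a stronger family of valid inequalities.

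The first two results determine the power of preemption under precedence constraints, taken over all $m$, for a broad class of objectives. They are special to the machine model: on unrelated machines the ratio is 4 already for the makespan [3].

We do not determine the ratio for the *average* completion time of *independent* jobs. There the sum-based analyses already give bounds below 2, and we do not improve them. For weighted sums on one machine the exact ratio is $e/(e-1)$ [2, 5]. The best job-by-job factor for each fixed $m\ge2$ also remains open.

Our analysis draws on two older ideas. One is Graham's argument that idle time can be charged to a chain of jobs [6]. The other is the lemma of Phillips, Stein, Torng and Wein [12] that a greedy schedule on machines of speed $2-\frac1m$ never falls behind another schedule in total work; see [1] for precedence constraints. Doubling all deadlines and reversing time gives us such a speed advantage. What we add is that the idle time left in front of each job then keeps it from starting before its release date.

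Section 2 presents the algorithm and a general bound on its performance. Section 3 applies it to preemptive schedules and to linear programs.

## 2 The Algorithm BACK

The algorithm BACK (Figure 1) is greedy list scheduling with a clock that runs backwards. It is given a deadline for each job, and it ignores the release dates. We write $S_j$ and $C_j$ for the start and completion times in its output $N$.

> **Algorithm BACK**
>
> **Input:** A deadline $D_j$ for each job $j$.
> **Output:** A nonpreemptive schedule $N$.
>
> Set the clock to $u=\max_j D_j$. A machine is *free* if every job placed on it so far starts at or after $u$. An unplaced job $j$ is *ready* if $u\le D_j$ and, for every arc $(j,k)$, job $k$ has been placed and $u\le S_k-\ell_{jk}$.
>
> Repeat until all jobs are placed:
>
> 1. If there are a ready job and a free machine, place any ready job $j$ on any free machine in the interval $[u-p_j,u]$.
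> 2. Otherwise, lower $u$ to the largest value at which there are a ready job and a free machine.

Figure 1: The algorithm BACK

With priority queues, BACK runs in time $O(n\log n)$ plus the number of arcs. Its output meets all deadlines and respects all arcs. However, a job might start before its release date, or even before time 0. We call $N$ *feasible* if every job starts at or after its release date.

Let $V(u)$ be the total processing that $N$ performs before time $u$, including any at negative times, and put

$$I(u)=mu-V(u).$$

The function $I$ is continuous and piecewise linear, and its slope is the number of idle machines. Hence $I$ is nondecreasing and has slope at most $m$. Also $I(u)\le mu$.

**Lemma 2.1** *Let $A_j$ be the minimum of $D_j$ and the numbers $S_k-\ell_{jk}$ over all arcs $(j,k)$. Then $C_j\le A_j$ and $I(C_j)=I(A_j)$.*

PROOF. The inequality holds because $j$ was ready when it was placed. Take any $u\in(C_j,A_j)$ that is not the start or completion time of a job. When the clock passed $u$, the placed jobs were exactly those that complete after $u$. These include every $k$ with an arc $(j,k)$, so $j$ was ready at $u$. The clock did not stop, so no machine was free at $u$. Thus every machine is busy at time $u$ in $N$, and $I$ is constant on $[C_j,A_j]$. ∎

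We compare $N$ with a schedule on unboundedly many machines. Call $d=(d_1,\dots,d_n)$ a *reference vector* if

$$d_j\ge r_j+p_j\ \text{ for each job } j,\qquad d_k\ge d_j+\ell_{jk}+p_k\ \text{ for each arc }(j,k). \tag{1}$$

Fix a reference vector $d$, and define the *margin* of $N$ as

$$\delta=\min_{k\in\mathcal J}\ \bigl(I(D_k)-md_k\bigr).$$

**Lemma 2.2** *For each job $j$, $I(C_j)\ge md_j+\delta$.*

PROOF. We use induction, treating each job after its successors. If $A_j=D_j$, then $I(C_j)=I(D_j)\ge md_j+\delta$ by Lemma 2.1.

Otherwise $A_j=C_k-p_k-\ell_{jk}$ for some arc $(j,k)$. Using Lemma 2.1, the slope bound, the induction hypothesis and (1), we obtain

$$I(C_j)=I(A_j)\ge I(C_k)-m(p_k+\ell_{jk})\ge m(d_k-p_k-\ell_{jk})+\delta\ge md_j+\delta .\qquad∎$$

**Lemma 2.3** *If $\delta\ge0$, then $N$ is feasible and $d_j\le C_j\le D_j$ for each job $j$.*

PROOF. By Lemma 2.2, $mC_j\ge I(C_j)\ge md_j$. Hence $S_j\ge d_j-p_j\ge r_j$. ∎

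It remains to bound the margin. Let $h$ be a job attaining the minimum that defines $\delta$, and put $t=d_h$ and $u=D_h$. Then

$$\delta=m(u-t)-V(u). \tag{2}$$

The next lemma limits which work can be done before time $u$.

**Lemma 2.4** *Let $j$ be a job with $d_j>t$. Then $C_j>u$. Moreover, if at least $i\ge0$ machines are busy throughout $(u,C_j)$, then $i<m$ and*

$$C_j-u\ \ge\ \frac{m}{m-i}\,(d_j-t).$$

PROOF. We have $I(u)=mt+\delta$, so Lemma 2.2 gives $I(C_j)-I(u)\ge m(d_j-t)>0$. Since $I$ is nondecreasing, $C_j>u$. On $(u,C_j)$ the slope of $I$ is at most $m-i$, which gives the other two claims. ∎

Define the *load* of $d$ at time $x$ by

$$W(x)=\sum_{j\in\mathcal J}q_j(x),\qquad q_j(x)=\min\{p_j,\ (x-d_j+p_j)^+\}.$$

This is the work done by time $x$ if every job $j$ runs in $[d_j-p_j,d_j]$ on a machine of its own.

**Theorem 2.5** *Let $d$ be a reference vector, and suppose that*

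$$D_j\ \ge\ d_j+\frac{W(d_j)}{m}\qquad\text{for each job } j .$$

*Then BACK produces a feasible nonpreemptive schedule with $d_j\le C_j\le D_j$ for each job $j$.*

PROOF. We claim that $N$ performs at most $q_j(t)$ units of each job $j$ before time $u$. If $d_j\le t$, this holds because $q_j(t)=p_j$. If $d_j>t$, then Lemma 2.4 with $i=0$ gives $u-S_j\le t-d_j+p_j$, and the claim holds again.

Summing over the jobs gives $V(u)\le W(t)$. The hypothesis for job $h$ says that $W(t)\le m(u-t)$. So $\delta\ge0$ by (2), and Lemma 2.3 applies. ∎

## 3 Applications

### 3.1 From Preemptive to Nonpreemptive Schedules

The conversion uses only two properties of a preemptive schedule.

**Lemma 3.1** *The completion times $d_j=C_j^P$ of a preemptive schedule $P$ form a reference vector, and its load satisfies $W(x)\le mx$ for all $x\ge0$.*

PROOF. A job runs on one machine at a time, so it completes at least $p_j$ time units after it first starts. This gives (1). For the same reason, $P$ performs at most $(d_j-x)^+$ units of job $j$ after time $x$, and hence at least $q_j(x)$ units before it. The total work done in $[0,x]$ is at most $mx$. ∎

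**Theorem 3.2** *Suppose that a preemptive schedule $P$ on $m$ identical machines respects the release dates, arcs and delays, and completes each job $j$ by a given time $\bar d_j$. Then BACK, applied to the deadlines $2\bar d_j$, produces a feasible nonpreemptive schedule $N$ with*

$$C_j^P\le C_j^N\le 2\bar d_j\qquad\text{for each job } j .$$

*In particular, the choice $\bar d_j=C_j^P$ gives $C_j^N\le 2C_j^P$ for each job $j$.*

PROOF. Let $d_j=C_j^P$. By Lemma 3.1, $d_j+W(d_j)/m\le 2d_j\le 2\bar d_j$. Now apply Theorem 2.5. ∎

We next show that the constant is optimal. Both constructions are variants of standard examples [5, 9].

**Theorem 3.3** *Suppose that, for independent jobs with release dates on $m$ machines, every preemptive schedule $P$ admits a nonpreemptive schedule $N$ with $C_j^N\le\sigma C_j^P$ for all $j$. Then $\sigma\ge 2-\frac2{m+1}$. If $m=1$, then $\sigma\ge2$.*

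PROOF. Take $m+1$ unit jobs released at time 0. McNaughton's wrap-around rule [10] completes them preemptively by time $\frac{m+1}m$. Every nonpreemptive schedule puts two of them on one machine, so $\sigma\ge\frac{2m}{m+1}$.

For $m=1$, fix an integer $K\ge2$. Take one long job of length 1 released at time 0, and $K$ short jobs of length $1/K^2$ released at times $\frac1K,\frac2K,\dots,1$. Let $P$ run each short job at its release date and the long job as early as possible in between. The long job then completes by time $1+\frac1K$.

Suppose that $N$ starts the long job at time $S$. If $S\ge1$, then $\sigma\ge 2/(1+\frac1K)$. If $S<1$, some short job is released in $(S,S+\frac1K]$. It completes by time $S+\frac2K$ in $P$ and after time $S+1$ in $N$. Hence

$$\sigma\ \ge\ \frac{S+1}{S+2/K}\ \ge\ \frac{2}{1+2/K}.$$

Letting $K\to\infty$ proves the claim. ∎

Call an objective $f(C_1,\dots,C_n)$ *admissible* if it is nondecreasing in each argument and satisfies $f(2C)\le 2f(C)$. Examples are weighted sums, weighted $\ell_q$ norms, and the sum of the $k$ largest completion times.

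**Corollary 3.4** *For every admissible objective, the nonpreemptive optimum is at most twice the preemptive optimum. For each $q\in[1,\infty]$ and the $\ell_q$ norm of the completion times, the supremum of this ratio over all $m$ and all instances with precedence constraints is exactly 2.*

PROOF. The upper bound follows from Theorem 3.2. For the lower bound, take $m+1$ unit jobs, all of which precede a chain of $K$ jobs of length $1/K^2$. A preemptive schedule completes every job by time $\frac{m+1}m+\frac1K$. In a nonpreemptive schedule, all $K$ jobs of the chain complete after time 2. The ratio of the two optima is therefore at least

$$\frac{2}{\frac{m+1}{m}+\frac1K}\left(\frac{K}{K+m+1}\right)^{1/q}.$$

Let $K\to\infty$ and then $m\to\infty$. ∎

Since BACK does not need to see $P$, Theorem 3.2 is also an approximate test for deadlines. If the output is infeasible, then no schedule, preemptive or not, meets the deadlines $\bar d_j$.

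**Corollary 3.5** *For integer data and positive weights, there is a polynomial-time 2-approximation algorithm for minimizing $\max_j w_jC_j$ nonpreemptively on identical machines with release dates, arcs and delays.*

PROOF. Call an integer $T$ *good* if BACK produces a feasible schedule from the deadlines $2T/w_j$. The optimum $T^*$ is an integer. Every $T\ge T^*$ is good by Theorem 3.2, and $T=0$ is not good. Binary search between 0 and the value of any integral feasible schedule finds a good $T$ such that $T-1$ is not good. Then $T\le T^*$, and the schedule for $T$ has value at most $2T^*$. ∎

Under a variant of the unique games conjecture, no smaller constant can be achieved in polynomial time, even with unit weights [18].

Without release dates and delays, a small change to the analysis gives Graham's constant.

**Theorem 3.6** *Let $m\ge2$, let all release dates and delays be zero, and let $P$ be a preemptive schedule. Then BACK produces a feasible schedule from the deadlines $(2-\frac1m)C_j^P$.*

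PROOF. Let $d_j=C_j^P$, and redefine the margin as $\delta=\min_k\,(I(D_k)-(m-1)d_k)$. While a job runs, the slope of $I$ is at most $m-1$. The proof of Lemma 2.2 therefore gives

$$I(C_j)\ge(m-1)d_j+\delta\qquad\text{for each job } j .$$

Let $h$ attain the minimum, and put $t=d_h$ and $u=D_h$. If $d_j>t$, then $I(C_j)-I(u)\ge(m-1)(d_j-t)>0$, so $C_j>u$. If in addition $S_j<u$, then $j$ runs throughout $(u,C_j)$, and so $C_j-u\ge d_j-t$.

As in Theorem 2.5, it follows that $V(u)\le W(t)\le mt$. Hence $\delta=mu-V(u)-(m-1)t\ge0$. Finally, for each job $j$,

$$mS_j\ge I(S_j)\ge I(C_j)-(m-1)p_j\ge(m-1)(d_j-p_j)\ge0 .\qquad∎$$

### 3.2 Rounding a Linear Programming Relaxation

The completion-time relaxation of [7, 11], extended to arcs and delays, consists of the constraints (1) together with

$$\sum_{j\in\mathcal A}p_jd_j\ \ge\ \frac1{2m}\Bigl(\sum_{j\in\mathcal A}p_j\Bigr)^2+\frac1{2m}\sum_{j\in\mathcal A}p_j^2\qquad\text{for each }\mathcal A\subseteq\mathcal J . \tag{3}$$

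As in [11], we call it LPC. Theorem 2.5 does not apply to it directly, because (3) does not control the part of $W(x)$ that comes from long jobs with $d_j>x$. We use the full strength of Lemma 2.4 instead: the more long jobs run together, the later they must start.

**Lemma 3.7** *If $d$ is feasible for LPC and $t>0$, then $\sum_{j}p_j\,(2-d_j/t)^+\le 2mt$.*

PROOF. Let $\mathcal A=\{j:d_j<2t\}$ and $z=\sum_{j\in\mathcal A}p_j$. By (3), the left-hand side is at most $2z-z^2/(2mt)$. The maximum of this expression over $z$ is $2mt$. ∎

Define

$$\sigma_m=3+\frac1m\sum_{i=1}^{m-1}\Bigl(2-\frac m{m-i}\Bigr)^+ .$$

Then $\sigma_1=\sigma_2=3$. The terms of the sum are nonincreasing in $i$, so for every $m$,

$$\sigma_m\le 3+\int_0^{1/2}\Bigl(2-\frac1{1-\nu}\Bigr)d\nu=4-\ln2 .$$

**Theorem 3.8** *Let $d$ be feasible for LPC, and let $\sigma\ge\sigma_m$. Then BACK, applied to the deadlines $\sigma d_j$, produces a feasible nonpreemptive schedule with $C_j\le\sigma d_j$ for each job $j$.*

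PROOF. Let $t$ and $u=\sigma t$ be as in (2). By Lemma 2.3, it suffices to show that $V(u)\le(\sigma_m-1)mt$. Write $v_j$ for the amount of job $j$ processed before time $u$.

If $d_j\le t$, then $v_j\le p_j\le p_j(2-d_j/t)$.

If $d_j>t$, then $C_j>u$ by Lemma 2.4, so $v_j=0$ unless $S_j<u<C_j$. List the jobs with $d_j>t$ and $S_j<u<C_j$ in order of nonincreasing completion time, and let $j$ be the $i$-th of them. At least $i$ machines are busy throughout $(u,C_j)$, so $i<m$ by Lemma 2.4. Put

$$\lambda=\frac m{m-i}>1,\qquad y=\frac{d_j}t-1>0 .$$

Lemma 2.4 gives $v_j\le p_j-\lambda yt$, and (1) gives $p_j\le(1+y)t$. Since $2-d_j/t=1-y$, we obtain

$$v_j-p_j(2-d_j/t)^+\ \le\ p_j\min\{y,1\}-\lambda yt\ \le\ t\bigl[(1+y)\min\{y,1\}-\lambda y\bigr].$$

For $y\le1$ the bracket equals $y(1+y-\lambda)$, which is at most $(2-\lambda)^+$. For $y\ge1$ it equals $1-(\lambda-1)y$, which is at most $2-\lambda$.

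Summing over all jobs and applying Lemma 3.7, we conclude that

$$V(u)\ \le\ 2mt+t\sum_{i=1}^{m-1}\Bigl(2-\frac m{m-i}\Bigr)^+\ =\ (\sigma_m-1)mt .\qquad∎$$

A linear objective can be optimized over LPC in polynomial time [7, 14]. So, as a by-product, Theorem 3.8 gives a deterministic 3.31-approximation algorithm for $\sum_j w_jC_j$ with release dates, arcs and delays. For comparison, Li [8] obtains $2+2\ln2+\varepsilon\approx3.39$ for precedence constraints from a time-indexed program.

The loss beyond 3 disappears if the load inequalities are also imposed on initial segments of the jobs. Let LPC$^+$ consist of (1) together with

$$\sum_{j\in\mathcal J}q_j\Bigl(d_j-p_j+\frac{q_j}2\Bigr)\ \ge\ \frac1{2m}\Bigl(\sum_{j\in\mathcal J}q_j\Bigr)^2\qquad\text{for all } q \text{ with } 0\le q_j\le p_j . \tag{4}$$

These inequalities are linear in $d$, and the choices $q_j\in\{0,p_j\}$ imply (3).

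They also hold for the completion times of every preemptive schedule. To see this, take the first $q_j$ units of each job $j$ and integrate, over this work, the time at which it is performed. The point at offset $z$ in job $j$ is processed no later than $d_j-p_j+z$, so the integral is at most the left-hand side of (4). Work is performed at rate at most $m$ from time 0 onwards, so the integral is at least the right-hand side.

**Theorem 3.9** *If $d$ is feasible for LPC$^+$, then BACK produces a feasible nonpreemptive schedule with $C_j\le3d_j$ for each job $j$. For every $m$, no job-by-job factor below 3 is possible for LPC$^+$ or for LPC, even for independent jobs.*

PROOF. Fix $x\ge0$ and apply (4) with $q_j=q_j(x)$. Whenever $q_j(x)>0$, we have $d_j-p_j+q_j(x)/2\le x$. Therefore $xW(x)\ge W(x)^2/(2m)$, and so $W(x)\le2mx$. Theorem 2.5 now applies with $D_j=3d_j$.

For the lower bound, fix an integer $K\ge2$. Take $2m(K-1)$ jobs of length $1/K$, all released at time $1-1/K$, and let $d_j=1$ for all $j$. The constraints (1) hold. The total length is $2m(1-1/K)$, so for every choice of $q$ in (4),

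$$\sum_j q_j\Bigl(d_j-p_j+\frac{q_j}2\Bigr)\ \ge\ \Bigl(1-\frac1K\Bigr)\sum_j q_j\ \ge\ \frac1{2m}\Bigl(\sum_j q_j\Bigr)^2 .$$

Thus $d$ is feasible for LPC$^+$, and hence for LPC. In every schedule, some job completes at time $3(1-1/K)$ or later. Let $K\to\infty$. ∎
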